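# The Price of the Secant Equation in Safeguarded Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter showed how to bound the curvature of a positive definite Hessian approximation in the gradient direction. Two of his safeguards may violate the secant equation. The third preserves it, but was justified only for convex functions. We determine how large a violation is necessary.

Let $\eta_1\ge\eta_2\ge\cdots$ bound the relative errors in the secant equation. We consider all deterministic positive definite updates within these bounds, in a trust region algorithm with exact, hookstep or dogleg steps and a standard radius rule that does not shrink the radius after an accepted step. For functions that are bounded below and have bounded Hessians, some such update guarantees $\liminf\|g_k\|=0$ if and only if $\sum\eta_k=\infty$. Some such update guarantees $\lim\|g_k\|=0$ if and only if $\inf\eta_k>0$. The counterexamples are smooth, have two variables and unbounded iterates, and apply even to updates that know the exact Hessian.

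Suppose also that $-\nu I\preceq\nabla^2f\preceq LI$ with $0<\nu\le L$, and that the tolerance $\eta$ is constant and at most a small multiple of $\sqrt{\nu/L}$. For small $\epsilon$, the best worst-case iteration count for reaching $\|g_k\|<\epsilon$ is then of order $\sqrt{L\nu}\,(f_1-\inf f)/(\eta\epsilon^2)$. Here the worst case includes the starting matrix, of norm $O(L)$, and the starting radius, at least $\epsilon/L$. A shifted version of Carter's third safeguard attains all three limits.

**Key words.** Unconstrained optimization, trust region methods, secant methods, safeguards, global convergence, lower bounds.

## 1. Introduction.

Consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$. At an iterate $x_k$ with gradient $g_k$, a trust region algorithm chooses a step $p_k$ that approximately maximizes

$$pred_k(p)=-g_k^Tp-\tfrac12p^TB_kp \tag{1.1}$$

subject to $\|p\|\le\Delta_k$. A positive definite secant method keeps the matrices $B_k$ positive definite. With $y_k=g_{k+1}-g_k$, it also imposes

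$$B_{k+1}p_k=y_k\qquad\text{whenever }y_k^Tp_k>0. \tag{1.2}$$

Carter [1] observed that for positive definite models, the usual bound on $\|B_k\|$ can be replaced by a bound on the Rayleigh quotient $c(B_k,g_k)=g_k^TB_kg_k/g_k^Tg_k$. This gives his *uniform predicted decrease condition*

$$pred_k(p_k)\ge\tfrac12\beta_1\|g_k\|\min\{\Delta_k,\|g_k\|/\beta_0\}, \tag{1.3}$$

and with it $\lim\|g_k\|=0$. He proposed three procedures for enforcing the bound. The first two correct the matrix after the update and need not preserve (1.2). The third scales it before the update and does preserve (1.2), but its analysis [1, Theorem 6] assumes convexity. He also suggested refinements that would combine a correction with (1.2) [1, Section 5.2].

We ask how much of (1.2) any safeguard can keep. Say that a method has *tolerances* $\eta_1\ge\eta_2\ge\cdots\ge0$ if its matrices are positive definite and

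$$\|B_{k+1}p_k-y_k\|\le\eta_k\|y_k\|\qquad\text{whenever }y_k^Tp_k>0. \tag{1.4}$$

No formula for the update is assumed. For the algorithms and functions specified in Section 2, we prove the following.

(a) Condition (1.3) and the conclusion $\lim\|g_k\|=0$ can be guaranteed exactly when $\inf\eta_k>0$.

(b) The conclusion $\liminf\|g_k\|=0$ can be guaranteed exactly when $\sum\eta_k=\infty$.

(c) Let the eigenvalues of the Hessian lie in $[-\nu,L]$, and let $\eta_1$ be small compared with $\sqrt{\nu/L}$. Over $N$ iterations with $\|g_k\|\ge\epsilon$, the decrease in $f$ that the best method can guarantee is of order $\epsilon^2\sum_{k\le N}\eta_k/\sqrt{L\nu}$, up to an additive $O(\epsilon^2/L)$. The lower bound uses a particular starting matrix and radius.

In particular, convexity cannot be removed from [1, Theorem 6]. No other scaling and no other positive definite secant update would allow its removal.

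The closest earlier counterexamples concern line searches. In two variables, an exact line search and (1.2) determine the next direction. The planar examples of Powell [12], Dai [2] and Diao [5] therefore apply to whole classes of updates. In Diao's example the iterates escape along a ray, the gradient nearly reverses at each step, and the cosine between the step and the negative gradient decays geometrically. Our construction uses this reversal mechanism too. Other examples treat one formula, such as BFGS with unit steps [3], [10] or DFP [9].

All these examples prescribe one orbit. That is not possible here, because the update controls the length of the step, and the trust region and the error in (1.4) both change its direction. We therefore construct the function in response to the method, as with the resisting oracles of Nemirovsky and Yudin [11]. Two difficulties arise. The method may take steps so short that the gradient cannot be reversed. It may also use small secant errors to steer back toward points where the function is already fixed.

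There is also a convergence theory for growing $\|B_k\|$, due to Powell [13] and Toint [15], with sharp complexity bounds in [6], [7]. The examples in that theory prescribe unfavorable matrices. Our lower bounds hold for the best matrices that (1.4) permits.

Section 2 specifies the algorithms. Section 3 gives a safeguard and its upper bounds, and Section 4 proves the matching lower bounds. Section 5 summarizes the results and their limitations.

## 2. Preliminaries.

Norms are Euclidean, and $f_k=f(x_k)$. For $0<\nu\le L$, let $\mathcal F(\nu,L)$ be the set of $C^2$ functions that are bounded below and satisfy $-\nu I\preceq\nabla^2f\preceq LI$. Let $\mathcal F$ be the union of these sets.

Fix constants $0<\mu_1<\mu_2<1$, $0<\gamma_1<1\le\gamma_2$, $\beta_1,\beta_2\in(0,1]$ and $\beta_3\ge1$. The letter $C$ denotes positive numbers that depend only on these constants.

A trial step $p$, computed from $g$, $B$ and a radius $\Delta$, must satisfy

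$$\|p\|\le\beta_3\Delta,\qquad pred(p)\ge\tfrac12\beta_1\|g\|\min\{\Delta,\|g\|/c(B,g)\}. \tag{2.1}$$

When $n=2$ we also require that

$$p=-B^{-1}g,\quad\text{or}\quad \|p\|\ge\beta_2\Delta\ \text{ and }\ p\in\operatorname{cone}\{-g,-B^{-1}g\}. \tag{2.2}$$

Dogleg and double dogleg steps [4] have these properties. So do exact solutions and hooksteps, since in two variables

$$(B+\lambda I)^{-1}=\frac{(\det B)B^{-1}+\lambda I}{\det(B+\lambda I)}.$$

**Trust region algorithm**

Given $x_1$, a positive definite $B_1$ and $\Delta_1>0$, do the following for $k=1,2,\dots$, stopping if $g_k=0$.

1. Compute a trial step $p$ and the ratio $\rho=(f_k-f(x_k+p))/pred_k(p)$.
2. If $\rho<\mu_1$, replace $\Delta_k$ by $\gamma_1\Delta_k$ and return to 1. Otherwise set $p_k=p$ and $x_{k+1}=x_k+p_k$.
3. If $\rho<\mu_2$, set $\Delta_{k+1}=\Delta_k$. Otherwise choose $\Delta_{k+1}\in[\Delta_k,\max\{\Delta_k,\gamma_2\|p_k\|\}]$.
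4. Choose a symmetric positive definite $B_{k+1}$ satisfying (1.4).

A *method* is any deterministic way of making these choices from local information. That is, two functions that agree near all the points evaluated so far lead to the same choices. A method may thus use its entire history and all available derivatives at those points. Finite termination counts as convergence. Rigid motions of $x$, and positive scalings of $x$ or $f$, turn a method into another method with the same constants and tolerances.

The following lemma adapts standard arguments [13], [14] to the hypothesis used in [1].

**LEMMA 1.** *Let $f\in\mathcal F(\nu,L)$, and suppose that $c(B_k,g_k)\le M_k$, where $L\le M_1\le M_2\le\cdots$. If $\Delta_1\ge\epsilon/M_1$ and $\|g_k\|\ge\epsilon$ for $k\le N$, then*

$$\epsilon^2\sum_{k=1}^N M_k^{-1}\le C(f_1-\inf f). \tag{2.3}$$

*If $\sum M_k^{-1}=\infty$, then $\liminf\|g_k\|=0$. If $\{M_k\}$ is bounded, then $\lim\|g_k\|=0$.*

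**Proof.** Since $B_k$ is positive definite,

$$f_k-f(x_k+p)\ge pred_k(p)-L\|p\|^2/2.$$

Put $\kappa=(1-\mu_1)\beta_1/\beta_3^2$. By (2.1), a trial step at iteration $k\le N$ is accepted if its radius is at most $\kappa\epsilon/M_k$. By induction, the accepted radius is at least $\gamma_1\kappa\epsilon/M_k$. Hence $f_k-f_{k+1}\ge\frac12\mu_1\beta_1\gamma_1\kappa\epsilon^2/M_k$. This proves (2.3), and the second assertion follows by taking $\epsilon$ small.

Now let $M_k\le M$. Suppose that $\|g_k\|\ge2\epsilon$, and let $j>k$ be the first later index with $\|g_j\|<\epsilon$. Then $\sum_{k\le i<j}\|p_i\|\ge\epsilon/L$, so

$$f_k-f_j\ge\tfrac12\mu_1\beta_1\epsilon\sum_{k\le i<j}\min\{\|p_i\|/\beta_3,\epsilon/M\}\ge\frac{\mu_1\beta_1\epsilon^2}{2\beta_3M}.$$

Since $\{f_k\}$ converges, this can happen for only finitely many $k$. □

## 3. A safeguarding procedure.

We combine Procedure 3 of [1] with a shift of $y_k$ along $p_k$, a device due to Li and Fukushima [8]. No extra evaluations are needed.

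**Procedure A**

Given $c_{k-1}>0$, $p_k$, $y_k$, $g_{k+1}\ne0$ and $B_k$, do the following.

1. Set $c_k=\max\{c_{k-1},y_k^Tp_k/p_k^Tp_k\}$ and $\hat B=\min\{1,c_k/c(B_k,g_{k+1})\}B_k$.
2. If $y_k^Tp_k\le0$, set $B_{k+1}=\hat B$ and exit.
3. Set $q=y_k+\min\{1,\eta_k\}\|y_k\|p_k/\|p_k\|$ and

$$B_{k+1}=\hat B-\frac{\hat Bp_kp_k^T\hat B}{p_k^T\hat Bp_k}+\frac{qq^T}{q^Tp_k}. \tag{3.1}$$

Since $q^Tp_k>0$, the BFGS update (3.1) is positive definite. It satisfies $B_{k+1}p_k=q$, and hence (1.4).

**THEOREM 2.** *Apply Procedure A with positive tolerances to $f\in\mathcal F(\nu,L)$. Let $\Gamma\ge1$ be such that $c_0\le\Gamma L$, $\|B_1\|\le\Gamma L$ and $\Delta_1\ge\epsilon/(\Gamma L)$. If $\|g_k\|\ge\epsilon$ for $k\le N$, then*

$$\epsilon^2\sum_{k=1}^N\min\Big\{\frac1L,\frac{\eta_k}{\sqrt{L\nu}}\Big\}\le C\,\Gamma\,(f_1-\inf f). \tag{3.2}$$

*For arbitrary starting data, $\sum\eta_k=\infty$ implies $\liminf\|g_k\|=0$, and $\inf\eta_k>0$ implies (1.3) and $\lim\|g_k\|=0$.*

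**Proof.** Write $y_k=Hp_k$, where $H$ is the average Hessian along the step. From $(H+\nu I)(LI-H)\succeq0$ we obtain

$$\|y_k\|^2\le(L-\nu)y_k^Tp_k+L\nu\|p_k\|^2.$$

If $y_k^Tp_k>0$, it follows that $\|y_k\|^2\le2Ly_k^Tp_k$ or $\|y_k\|^2\le2L\nu\|p_k\|^2$. In either case

$$\frac{\|q\|^2}{q^Tp_k}\le\frac{4\|y_k\|^2}{y_k^Tp_k+\min\{1,\eta_k\}\|y_k\|\|p_k\|}\le8\max\{L,\sqrt{L\nu}/\eta_k\}.$$

Also $c(\hat B,g_{k+1})\le c_k\le\Gamma L$. Put $M_k=9\Gamma\max\{L,\sqrt{L\nu}/\eta_k\}$. Then $c(B_1,g_1)\le M_1$ and $c(B_{k+1},g_{k+1})\le M_k\le M_{k+1}$. The assertions follow from Lemma 1 and (2.1). □

## 4. Lower bounds.

From now on $n=2$, points are written $(\xi,z)$, and $e_1,e_2$ are the coordinate vectors. We use the constants

$$D=6\max\{\gamma_2,1/\beta_2\},\qquad\Lambda=\beta_3D,\qquad K=9\Lambda,$$

$$R=10^8K^5,\qquad W=4\cdot10^4R,\qquad C_1=5000KRW.$$

For a parameter $\ell\ge1$, put $E_0=1/(200\ell)$ and $\alpha_0=E_0/K$. The radius will remain equal to $D$, so no step is longer than $\Lambda$.

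Let $d(m)=(1,m)^T$. A step $p_k=u\,d(m)$ with $u>0$ has *slope* $m$. It is *long* if $u\ge3$ and *short* otherwise. With $h_k=e_2^Tg_k\neq0$, its *gap* is

$$\phi=-g_k^Td(m)/|h_k|.$$

The gap is the absolute difference between the slopes of the step and of the level line at $x_k$. We shall keep it small, so that the method follows a nearly level valley while the gradient points across it.

The first lemma shows that a change of gradient confines the next step, whatever matrix is chosen.

**LEMMA 3.** *Let $p=u\,d(m)$ with $u>0$ and $|m|\le1/2$. Let $g$ and $y$ satisfy*

$$e_2^Tg=h,\qquad g^Td(m)=-\sigma|h|,\qquad e_2^Ty=b,\qquad y^Td(m)=\alpha|b|,$$

*where $hb>0$, $\alpha>0$ and $\sigma\ge0$. Put $\tau=uh/b$, and assume that $(1+\tau)(\alpha+\sigma)\le1/100$. Let $B$ be positive definite with $\|Bp-y\|\le\eta\|y\|$, where $\eta\le\alpha/20$.*

*Then every trial step for $g$, $B$ and the radius $D$ has the form $p_+=U\,d(m-\theta\operatorname{sgn}h)$, with*

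$$U>0,\qquad0<\theta\le\max\{\sigma,3(1+\tau)\alpha\}. \tag{4.1}$$

*Moreover:*

*(a) If $\sigma=0$, then $\theta\ge\alpha-2\eta$. If in addition $p_+$ is short, then $p_+=-B^{-1}g$ and $\theta\le\alpha+2\eta$.*

*(b) If $\tau\sigma\ge4\alpha$, then $p_+$ is long.*

**Proof.** After a reflection, $h,b>0$. Put $q=Bp$ and

$$\tilde b=e_2^Tq,\qquad\tilde\alpha=q^Td(m)/\tilde b,\qquad\tilde\tau=uh/\tilde b.$$

We have $y^Td(m-\alpha)=0$, $\|y\|=b\|d(m-\alpha)\|$ and $\|d(m-\alpha)\|^2\le1.27$. Therefore $|\tilde b-b|\le b/1000$ and

$$|\tilde\alpha-\alpha|=|(q-y)^Td(m-\alpha)|/\tilde b\le2\eta.$$

In particular, $0.9\le\tilde\alpha/\alpha\le1.1$ and $0.99\le\tilde\tau/\tau\le1.01$.

Write any vector as $p_+=U\,d(m)-Ve_2$. Then

$$-g^Tp_+=h(\sigma U+V),\qquad q^Tp_+=\tilde b(\tilde\alpha U-V).$$

(i) Suppose that $p_+=-B^{-1}g$. In the basis $d(m),e_2$, the matrix of the quadratic form $B$ has first row $(\tilde\alpha\tilde b/u,\tilde b/u)$ and determinant $\det B$. Solving $Bp_+=-g$ gives

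$$V=\frac{h\tilde b(\tilde\alpha+\sigma)}{u\det B}>0,\qquad\tilde\alpha U=V+\tilde\tau\sigma.$$

Thus $U>0$ and $0<\theta=V/U\le\tilde\alpha$, with equality if $\sigma=0$. If $\tau\sigma\ge4\alpha$, then $U>\tilde\tau\sigma/\tilde\alpha\ge3.6$. All the assertions hold in this case.

(ii) Otherwise, (2.2) gives $\|p_+\|\ge6$. The vector $-g$ has coordinates $U=h(m+\sigma)$ and $V=h(1+m(m+\sigma))>|U|$. Hence both generators of the cone in (2.2) satisfy $V>0$ and $U\ge-V$. When $\sigma=0$, both also satisfy $V\ge\tilde\alpha U$. The same inequalities hold for $p_+$.

Since $pred(p_+)>0$, the Cauchy–Schwarz inequality gives

$$(q^Tp_+)^2\le(p^TBp)(p_+^TBp_+)<2(q^Tp)(-g^Tp_+).$$

In coordinates, $(V-\tilde\alpha U)^2<2\tilde\alpha\tilde\tau(\sigma U+V)$, and so

$$V^2<2\tilde\alpha UV+2\tilde\alpha\tilde\tau(\sigma U+V). \tag{4.2}$$

If $U<3$, then (4.2) gives $V^2<0.066V+(0.03+V)/40$. This implies $V<1$, $|U|<3$ and $\|p_+\|<6$, a contradiction. Hence $p_+$ is long.

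Dividing (4.2) by $U^2$ now gives

$$\theta^2<2\tilde\alpha\theta+\tfrac23\tilde\alpha\tilde\tau(\sigma+\theta).$$

If $\theta>\sigma$, it follows that $\theta<2\tilde\alpha+\frac43\tilde\alpha\tilde\tau\le3(1+\tau)\alpha$. Finally, $\theta\ge\tilde\alpha$ when $\sigma=0$. □

We build the function in *stages*. Each stage declares $f$ to be a certain quadratic near one or two new iterates. Lemma 5 will show that these declarations are consistent.

**Procedure B**

Suppose that the radius is $D$ and the method has proposed $p_k=u\,d(m)$, with $u>0$ and $|m|\le1/4$. Given a *target* $h$ with $1\le|h|\le R$ and $h(h-h_k)>0$, do the following.

1. Set

$$\alpha=\frac{-g_k^Td(m)}{|h-h_k|},\qquad\bar\alpha=3\Big(1+\frac{\Lambda h}{h-h_k}\Big)\alpha,\qquad\hat m=m-\alpha\operatorname{sgn}h. \tag{4.3}$$

2. Set $x_{k+1}=x_k+p_k$ and $f_{k+1}=f_k-\mu_1pred_k(p_k)$. Near $x_{k+1}$, declare $f=Q$, where

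$$Q\big(x_{k+1}+\delta\,d(\hat m)+ve_2\big)=f_{k+1}-\alpha|h|\Big(\delta-\frac{\delta^2}{40}\Big)+h(1+\delta)v+\frac\ell2v^2. \tag{4.4}$$

3. Obtain $p_{k+1}$ from the method. If it is long, exit.
4. Otherwise declare $f=Q$ near $x_{k+2}=x_{k+1}+p_{k+1}$, obtain $p_{k+2}$, and exit.

**LEMMA 4.** *Suppose that $\bar\alpha\le E_0$ and $\eta_k\le\alpha/1000$. Then the last step obtained in Procedure B is long. The steps before it are accepted without changing the radius, and each of them reduces $f$ by at most $-g^Tp$.*

*Let $m'$ and $\phi'$ be the slope and gap of the last step, and let $h'$ be the second component of the gradient at its starting point. With $T=(m-m')\operatorname{sgn}h$,*

$$1\le h'/h<5,\qquad\alpha/5\le\phi'\le\bar\alpha,\qquad\alpha/5\le T\le\bar\alpha. \tag{4.5}$$

*If there is an intermediate short step, its slope lies between $m$ and $m'$ and its gap is at most $\bar\alpha$.*

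**Proof.** The step $p_k$ has $\rho=\mu_1$, so it is accepted and the radius is unchanged. By (4.4), $h_{k+1}=h$ and $g_{k+1}^Td(m)=0$. In particular $y_k^Tp_k>0$, so (1.4) is in force. Lemma 3 applies with $\sigma=0$ and gives

$$p_{k+1}=U\,d(m-\theta\operatorname{sgn}h),\qquad U>0,\qquad0.998\alpha\le\theta\le\bar\alpha.$$

This step has gap $\theta$. If it is long, then $\phi'=T=\theta$ and we are done.

Suppose that it is short. By Lemma 3(a), its slope is $\hat m+e$ with $|e|\le\alpha/500$. Since $\ell\alpha\le1\le|h|$, we have $\ell|e|\le|h|/500$. Along the step $v=e\delta$, so

$$Q=f_{k+1}-|h|\theta\delta+\tfrac12A\delta^2,\qquad A=\frac{\alpha|h|}{20}+2he+\ell e^2\in[0.045,0.055]\,\alpha|h|.$$

At $\delta=U$ the derivative is $-t$, where

$$t=|h|\theta-AU\in[0.83,1.002]\,\alpha|h|.$$

The actual reduction lies between $Ut$ and $-g_{k+1}^Tp_{k+1}$. The predicted reduction is $U|h|\theta/2<Ut$. The step is therefore accepted, and the radius is unchanged because $\gamma_2\|p_{k+1}\|\le6\gamma_2\le D$.

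The second component of $y_{k+1}$ is $b=U(h+\ell e)$. Thus $h'=h+b$ satisfies $1\le h'/h\le4.01$. Also $y_{k+1}^Tp_{k+1}=AU^2>0$. For $p_{k+1}$, $y_{k+1}$ and $g_{k+2}$, the parameters of Lemma 3 are

$$\alpha^*=\frac{AU}{|b|}\in[0.044,0.056]\,\alpha,\qquad\sigma^*=\frac t{|h'|}\in[0.2,1.002]\,\alpha,\qquad\tau^*=\frac{Uh'}b\le4.02.$$

They satisfy

$$(1+\tau^*)(\alpha^*+\sigma^*)\le6\alpha\le\tfrac1{100},\qquad\eta_{k+1}\le\frac{\alpha^*}{20},\qquad\tau^*\sigma^*=\frac{Ut}{|b|}\ge0.82\alpha\ge4\alpha^*.$$

Hence $p_{k+2}$ is long, and it turns in the same direction by an amount $\theta^*\in(0,1.002\alpha]$. Both $\phi'=\sigma^*+\theta^*$ and $T=\theta+\theta^*$ lie in $[\alpha/5,3\alpha]$, which proves (4.5). □

We next combine stages into cycles of three. The first stage of a cycle shrinks the gap by enlarging the gradient. The second reverses the gradient and restores its size. The third keeps the gap above the level of the secant errors and steers the path toward the horizontal.

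**LEMMA 5.** *Suppose that a method has radius $D$ and has proposed $p_{k_0}=ue_1$ with $u>0$. Suppose also that*

$$g_{k_0}=(-\alpha_0,h_{k_0})^T,\qquad0\le h_{k_0}\le1,\qquad C_1\eta_{k_0}\le E_0.$$

*Define $E_j=\max\{E_{j-1}/2,C_1\eta_{k_0+j}\}$ for $j\ge1$. Let $J\le\infty$, let $a_0=1$, and let $a_j\in(0,1]$ satisfy $1/2\le a_j/a_{j-1}\le2$. Then there is a function $f\in C^\infty(\mathbb R^2)$ with bounded Hessian such that the following hold when all later evaluations use $f$.*

*(a) The run continues through groups $j=0,\dots,J$, each consisting of between one and six iterates. In group $j$ we have $\|g_k\|\ge a_j$ and $pred_k(p_k)\le Ca_jE_j$. The radius stays equal to $D$. The steps have positive first components and slopes of magnitude at most $3E_0$, and each group ends with a long step.*

*(b) $f_{k_0+1}-\inf f\le C\big(1/\ell+\sum_{j=1}^Ja_jE_j\big)$.*

*(c) If every $a_j=1$, then $-(C/\ell)I\preceq\nabla^2f\preceq C\ell I$.*

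**Proof.** The sequence $\{E_j\}$ is nonincreasing. Put $\omega_j=W\eta_{k_0+j}$. In group $j$ we measure function values, gradients and matrices in units of $a_j$. In other words, we apply Procedure B to $f/a_j$. Slopes and gaps do not depend on these units.

(i) *The invariant.* We show that at the start of group $j\ge1$, the pending step satisfies

$$\tfrac12\le|h_k|\le100,\qquad\omega_j\le\phi\le E_{j-1},\qquad|m|\le2E_0. \tag{4.6}$$

Note from (4.3) that $\bar\alpha\le K\alpha$ whenever $h/(h-h_k)\le2$.

Group 0 is a single stage with target $h_{k_0}+1$. It has $\alpha=\alpha_0$ and $\bar\alpha\le E_0$. The hypothesis on $\eta_{k_0}$ gives $\alpha_0\ge1000\eta_{k_0}$ and $\alpha_0/5\ge\omega_1$. Lemma 4 then gives (4.6) for $j=1$.

(ii) *One cycle.* Assume (4.6). Let $s=1$ if $m\ge0$, and $s=-1$ otherwise. Group $j$ consists of three stages. We write $\alpha_i,\bar\alpha_i,\phi_i,T_i$ for the quantities $\alpha,\bar\alpha,\phi',T$ of stage $i$.

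The first target is $-sR$. Its distance from $h_k$ lies in $[R/2,2R]$, so

$$\frac\phi{4R}\le\alpha_1\le\frac{200\phi}R,\qquad\bar\alpha_1\le K\alpha_1.$$

The second target is $s$. It gives $\phi_1/2\le\alpha_2\le\phi_1$ and $\bar\alpha_2\le K\alpha_2$. Lemma 4 applies to these two stages in turn, because for $i=1,2$,

$$\alpha_i\ge\frac\phi{40R}\ge1000\eta_{k_0+j},\qquad\bar\alpha_i\le K^2\alpha_1\le\frac\phi2\le E_j,$$

and all iteration indices involved are at least $k_0+j$. We obtain

$$\frac\phi{200R}\le\frac{\alpha_1}{50}\le\phi_2\le\frac{200K^2\phi}R. \tag{4.7}$$

The second gradient component is now a number $h'$ with $sh'\in[1,5]$. The third target is $(1+r)h'$, where

$$r=\phi_2/\alpha_3\le1,\qquad\alpha_3=\max\{250K\phi_2,\,5\omega_j\}.$$

This value of $\alpha_3$ agrees with (4.3), and $\alpha_3\ge1000\eta_{k_0+j}$. By (4.7) and $\omega_j\le\phi$,

$$\bar\alpha_3\le\frac{K\alpha_3}r=\max\Big\{250^2K^3\phi_2,\frac{25K\omega_j^2}{\phi_2}\Big\}\le\max\{\phi/2,\,5000KR\omega_j\}\le E_j.$$

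Lemma 4 now gives $\omega_{j+1}\le\phi_3\le E_j$. The final second gradient component has magnitude in $[1,50]$, and hence in $[1/2,100]$ in the units of the next group.

It remains to control the slope. By (4.5) and (4.7),

$$T_3\ge\alpha_3/5\ge50K\phi_2\ge K\alpha_1\ge T_1.$$

The final slope is $m-s(T_2+T_3-T_1)$, where $0\le T_2+T_3-T_1\le2E_0$. By the choice of $s$, its magnitude is at most $2E_0$. During the cycle the slope moves monotonically to $m+sT_1$ and then monotonically to its final value, so its magnitude never exceeds $3E_0$. This restores (4.6).

In the original units, every step starting in group $j$ satisfies

$$-g_k^Tp_k\le5R\Lambda a_jE_j. \tag{4.8}$$

Both its predicted and its actual reduction are bounded by this amount.

(iii) *The function.* Choose a bounded, even, nonnegative $\Psi\in C^\infty(\mathbb R)$ with

$$\Psi(v)=\tfrac12\ell v^2\ \text{ for }|v|\le5R/\ell,\qquad|\Psi'|\le6R,\qquad-1/\ell\le\Psi''\le\ell.$$

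Such a function is obtained by letting $\Psi'$ level off and then return slowly to zero. We set

$$f(\xi,z)=w(\xi)+a(\xi)\,\Psi(z-\zeta(\xi)), \tag{4.9}$$

where $w$, $a$ and $\zeta$ are defined as follows.

Number all the stages consecutively. Suppose that stage $i$ belongs to group $j$, and that its first new iterate is $(\xi_i,z_i)$, with function value $f^{(i)}$. With $\delta=\xi-\xi_i$ and the parameters of that stage, put

$$a^{(i)}=a_j,\qquad\zeta^{(i)}=z_i+\hat m\delta-\frac{h(1+\delta)}\ell,$$

$$w^{(i)}=f^{(i)}-a_j\Big[\alpha|h|\Big(\delta-\frac{\delta^2}{40}\Big)+\frac{h^2(1+\delta)^2}{2\ell}\Big].$$

With these functions, (4.9) equals the declared quadratic wherever $\ell|z-\zeta^{(i)}|<5R$. At an iterate of the stage, $\ell(z-\zeta^{(i)})$ is the second gradient component in units of $a_j$. By (4.5), the equality therefore holds near each such iterate.

Use the functions of stage $i$ on $[\xi_i-1,\xi_{i+1}-2]$. On $[\xi_{i+1}-2,\xi_{i+1}-1]$, pass to those of stage $i+1$ by a convex combination with a fixed smooth cutoff. Before the first stage, and after the last if $J<\infty$, pass in the same way to the constants $f^{(i)}$, $a^{(i)}$ and $z_i$.

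Every stage ends with a long step, so its iterates have $\xi_i\le\xi\le\xi_{i+1}-3$. Thus $f$ agrees with every declaration, and the method reproduces the run constructed above. This proves (a).

We have $3\le\xi_{i+1}-\xi_i\le\Lambda+3$. For $|\delta|\le\Lambda+3$, the functions $\zeta^{(i)}-z_i$ and $w^{(i)}-f^{(i)}$ and their first two derivatives are bounded by $C/\ell$. So are $z_{i+1}-z_i$ and $f^{(i+1)}-f^{(i)}$, by the slope bound and (4.8). Consequently

$$|\zeta'|,\,|\zeta''|,\,|w''|\le C/\ell,\qquad|a'|,\,|a''|\le C,\qquad\inf w\ge\inf_if^{(i)}-C/\ell.$$

The Hessian of $f$ is therefore bounded. Since $f\ge w$, assertion (b) follows from (4.8). If $a\equiv1$, then

$$\nabla^2f=\Psi''\,(-\zeta',1)^T(-\zeta',1)+(w''-\Psi'\zeta'')\,e_1e_1^T,$$

which gives (c). □

Summing the inequality $E_j\le E_{j-1}/2+C_1\eta_{k_0+j}$ gives

$$\sum_{j=1}^JE_j\le E_0+2C_1\sum_{j=1}^J\eta_{k_0+j}. \tag{4.10}$$

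Also $E_j\to0$ if $\eta_k\to0$. We can now show that both convergence conditions of Theorem 2 are necessary.

**THEOREM 6.** *Fix any method with tolerances $\{\eta_k\}$, and any starting data $x_1\in\mathbb R^2$, $B_1$ and $\Delta_1$.*

*(a) If $\sum\eta_k<\infty$, there is a $C^\infty$ function in $\mathcal F$ on which the run is infinite and $\inf_k\|g_k\|>0$.*

*(b) If $\eta_k\to0$, there is a $C^\infty$ function in $\mathcal F$ on which the run is infinite and $\limsup\|g_k\|>0$.*

*In both cases every trial step is accepted, and (1.3) fails for every choice of its constants. If all $\eta_k=0$, then $c(B_k,g_k)$ grows at least geometrically in (a).*

**Proof.** Take $\ell=1$. We first bring the method into the position required by Lemma 5.

Choose a unit vector $g_1$, and declare $f(x)=g_1^Tx$ near each new point. Every such step has $\rho\ge1$. Continue until the method proposes a step $p_k$ at an index with $C_1\eta_k\le E_0$. Choose orthonormal coordinates in which $p_k$ is a positive multiple of $e_1$ and $g_1=(-t,h)^T$, with $t>0$ and $h\ge0$.

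If $t\ge1/2$, put $k_0=k$. Otherwise put $k_0=k+1$, and declare $f$ to be affine near $x_{k+1}$, with value $g_1^Tx_{k+1}$ and gradient $(0,h)^T$. Then $y_k=te_1$. By (1.4), $B_{k+1}p_k$ is within $1^\circ$ of $e_1$. The descent direction $-B_{k+1}^{-1}g_{k+1}$ is orthogonal to $B_{k+1}p_k$, so it is within $1^\circ$ of $-e_2$. By (2.2), so is $p_{k+1}$. Moreover, $-e_2$ is within $30^\circ$ of $-g_1$.

In either case, $p_{k_0}$ is within $60^\circ$ of both $-g_{k_0}$ and $-g_1$. After a rigid motion and scalings of $x$ and $f$, the hypotheses of Lemma 5 hold. Apply it with $J=\infty$.

For (a), take $a_j=1$. By (4.10) and Lemma 5(b), the function is bounded below.

For (b), take

$$a_j=\max_{i\ge0}2^{-|j-j_i|},\qquad0=j_0<j_1<\cdots.$$

Since $E_j\to0$, we can choose the $j_i$ so that $\sum_j2^{-|j-j_i|}E_j\le2^{-i}$ for $i\ge1$. Then $\sum a_jE_j<\infty$, so the function is bounded below. Also $a_j=1$ infinitely often.

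The function must still be made to agree with the declarations at $x_1,\dots,x_{k_0}$. All later steps are within $1^\circ$ of $p_{k_0}$, because $3E_0=0.015$. Hence $g_1^Tx_k$ strictly decreases along the entire run. The iterates are thus distinct, and they tend to infinity. Using smooth cutoffs, insert the declared affine functions on small disjoint discs about $x_1,\dots,x_{k_0}$ whose closures contain no other iterate. This compactly supported change preserves membership in $\mathcal F$. Assertions (a) and (b) now follow from Lemma 5(a).

In both examples the radius is eventually constant and $pred_k(p_k)\to0$, while $g_k\not\to0$. Hence (1.3) fails. If all $\eta_k=0$, then $E_j=2^{-j}E_0$. The predicted reductions in (a) then decay geometrically, and (2.1) forces geometric growth of $c(B_k,g_k)$. □

The same construction shows that (3.2) is sharp.

**THEOREM 7.** *Let $0<\nu\le L$ and $\epsilon>0$, and suppose that*

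$$\eta_1\le\frac1{200C_1}\sqrt{\frac\nu L}. \tag{4.11}$$

*There are starting data, independent of the method, with $\|B_1\|\le CL$ and $\epsilon/L\le\Delta_1\le C\epsilon/\sqrt{L\nu}$, for which the following holds. For every method with tolerances $\{\eta_k\}$ and every $N$, there is a $C^\infty$ function $f\in\mathcal F(\nu,L)$ of two variables, with compact level sets, such that $\|g_k\|\ge\epsilon$ for $k\le N$ and*

$$f_1-\inf f\le C\epsilon^2\Big(\frac1L+\frac1{\sqrt{L\nu}}\sum_{k=1}^N\eta_k\Big). \tag{4.12}$$

**Proof.** Take $\ell=\sqrt{L/\nu}$, and work first in normalized variables. Let $x_1=0$, $f_1=0$, $\Delta_1=D$ and

$$B_1=\begin{pmatrix}\alpha_0&1\\1&2/\alpha_0\end{pmatrix}.$$

This matrix is positive definite, and its norm is at most $600K\ell$.

Introduce a fictitious iteration $k_0=0$ with $p_0=e_1$, $g_0=(-\alpha_0,0)^T$ and $\eta_0=\eta_1$. The opening stage of Lemma 5 gives $g_1=e_2$. Thus $B_1p_0=y_0$, and $B_1$ is an admissible outcome of that iteration. Condition (4.11) is the inequality $C_1\eta_0\le E_0$.

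Apply Lemma 5 with $J=N$ and $a_j=1$. To the resulting function, add a smooth convex coercive function with Hessian at most $I$ that vanishes on a large disc containing the constructed iterates. Call the sum $\tilde f$. Its level sets are compact. The eigenvalues of its Hessian lie in $[-C_2/\ell,C_2\ell]$, where $C_2\ge1$ depends only on the constants of the algorithm. By (4.10),

$$\tilde f_1-\inf\tilde f\le C\Big(1/\ell+\sum_{k\le N}\eta_k\Big).$$

Now put

$$\lambda=C_2\epsilon/\sqrt{L\nu},\qquad f(x)=\epsilon\lambda\tilde f(x/\lambda).$$

This scaling does not depend on the method, so we may carry out the construction against the correspondingly rescaled method. It multiplies lengths by $\lambda$, gradients by $\epsilon$, and Hessians and model matrices by $\sqrt{L\nu}/C_2$. All the assertions follow. □

Theorems 2 and 7 determine the optimal complexity. Consider all $f\in\mathcal F(\nu,L)$ with $f_1-\inf f\le F$, and all starting data with $\|B_1\|\le CL$ and $\Delta_1\ge\epsilon/L$. Here $C$ is the constant of Theorem 7, and we assume $F\ge2C\epsilon^2/L$. For a constant tolerance $\eta>0$ satisfying (4.11), the least worst-case number of iterations needed to reach $\|g_k\|<\epsilon$ is

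$$\Theta\Big(\frac{\sqrt{L\nu}\,F}{\eta\,\epsilon^2}\Big). \tag{4.13}$$

Procedure A with $c_0\le L$ attains this order.

Decreasing tolerances are treated in the same way. Fix $L$, $\nu$, $F$ and a positive $\eta_1$ satisfying (4.11). For $\eta_k=\eta_1k^{-r}$ with $0<r<1$, the optimal count as $\epsilon\to0$ is $\Theta(\epsilon^{-2/(1-r)})$. For $\eta_k=\eta_1/k$ it is $\exp(\Theta(\epsilon^{-2}))$. With the exact secant equation there is no finite bound for any $\nu>0$, even on functions with compact level sets.

## 5. Concluding remarks.

**5.1. Summary.** For the algorithms of Section 2, a positive definite safeguard must be allowed to violate the secant equation. Uniform predicted decrease requires tolerances bounded away from zero, and convergence along a subsequence requires tolerances with a divergent sum. For small tolerances, that sum also determines the decrease that can be guaranteed. Carter's third procedure, with a shifted secant vector, is optimal in all three respects.

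**5.2. Extensions.** Theorem 7 remains true for methods that take finite differences. When $B_k$ is chosen in the proof of Lemma 5, the function (4.9) is already fixed on the half-plane $\xi\le e_1^Tx_k+1$. In the original units, the method may therefore use any information about $f$ within distance $\Delta_1/D$ of its iterates. This covers the refinements suggested in [1, Section 5.2], provided that they keep positive definiteness and (1.2) and that their difference steps are no longer than this distance.

The lower bounds depend on (2.2) and on the radius rule. We make no claim about solvers that stop early inside the trust region, about rules that reduce the radius after an accepted step or enlarge it after a very short one, or about indefinite or randomized updates. The iterates in Theorem 6 are unbounded, and we have not determined the corresponding thresholds for functions with compact level sets. Nor have we proved that (4.13) is sharp for a prescribed starting matrix such as the identity.
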